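# Why Does TwoNN Concentrate? A Short Proof of the Gaussian Sample-Resolution Law

Claude

*Autonomous unpublished manuscript*

## Abstract

On high-dimensional Gaussian data, the pooled TwoNN dimension estimator tracks an explicit function of the sample size and the covariance spectrum. Anonymous (2026) proved this using a uniform local limit theorem, estimates at a random saddlepoint, and a Poisson process limit. We give a short proof that needs none of these. It rests on the fact that the Gaussian mass of a ball is log-concave in its squared radius. The mode of a tilted density then identifies the target, and a chord inequality bounds all moments. Asymptotic independence follows by deleting one sample point. We recover the whole theorem and obtain convergence of every mixed moment. The original spectral and growth assumptions are replaced by the weaker condition $\log n=O(\operatorname{tr}\Sigma^2/\|\Sigma\|^2)$.

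## 1 Introduction

TwoNN infers a dimension from how much farther each point is from its second neighbor than from its first (Facco et al., 2017). Its pooled form is essentially the reciprocal of the average log ratio (Denti et al., 2022). When the dimension grows with the sample size, neighbors need not be close, and the output can fall far below the dimension of the support.

Anonymous (2026, Theorems 3.1 and C.2) identified that output for Gaussian samples. They found an explicit target $d_{\mathrm{eff}}$ such that the log ratios, multiplied by $d_{\mathrm{eff}}$, behave like independent unit exponentials. The pooled estimate is therefore asymptotic to $d_{\mathrm{eff}}$. Theirs is the only earlier proof we know.

Most of that proof estimates the logarithmic derivative of a distance distribution. It approximates the tilted density by Fourier inversion, uniformly over tilts and typical base points. It then develops separate bounds for small radii, large radii, and atypical base points. *Can the density approximation be avoided?*

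It can, because the logarithmic derivative is monotone. It suffices to find two radii that enclose the first two neighbors and at which the derivative is known and nearly the same. Modes of tilted densities supply such radii. At a mode the derivative is known exactly, and the mass of the ball is needed only up to a factor $e^{O(\sqrt{\log n})}$. Means and variances give that accuracy.

**Contributions.**

1. We replace the local limit and saddlepoint analysis by one elementary lemma on log-concave distribution functions (Lemma A.1).
2. We derive the moment bounds from one inequality valid at every base point (Lemma A.3), and independence from a deletion argument (Lemma A.5).
3. The same proof covers all mixed moments and a larger class of spectra (Theorem 3.1).

## 2 Neighbor ratios and log-concave radial laws

Let $X_1,\dots,X_n$ be iid $\mathcal N(0,\Sigma)$ in $\mathbb R^D$, where $n\ge4$ and $\Sigma\ne0$ has eigenvalues $\lambda_j$ and operator norm $\|\Sigma\|$. Zero eigenvalues affect neither the distances nor the spectral sums below. In proofs we discard them and take $\Sigma$ diagonal and invertible. Set
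$$m=n-1,\qquad \ell=\log m .$$
Let $S_{i,1}<\dots<S_{i,m}$ be the squared distances from the *anchor* $X_i$ to the other points; ties have probability zero. The log ratios and the pooled estimator are
$$L_i=\frac12\log\frac{S_{i,2}}{S_{i,1}},\qquad \widehat d_{\mathrm{2NN}}=\frac{n-1}{\sum_{i=1}^nL_i}.$$
For $Y\sim\mathcal N(0,\Sigma)$, write $F_x(q)=\mathbb P(\|Y-x\|^2\le q)$ and $F_i=F_{X_i}$. On the probability scale, the first spacing and the full range are
$$E_i=\log\frac{F_i(S_{i,2})}{F_i(S_{i,1})},\qquad W_i=\log\frac{F_i(S_{i,m})}{F_i(S_{i,1})}.$$

Beyond elementary probability, we use one result without proof: *if $f(q,y)$ is jointly log-concave, then $q\mapsto\int f(q,y)\,dy$ is log-concave* (Prékopa, 1973).

**Lemma 2.1 (Radial law).** *For every $x$, the function $F_x$ is positive, smooth, strictly increasing, and log-concave on $(0,\infty)$. The variable $E_i$ is a unit exponential, and $W_i$ is distributed as the maximum of $m-1$ independent unit exponentials.*

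*Proof.* With $\varphi$ the density of $Y$,
$$F_x(q)=\int\varphi(y)\,\mathbf 1\{\|y-x\|^2\le q\}\,dy=q^{D/2}\int_{\|u\|\le1}\varphi(x+\sqrt q\,u)\,du .$$
The first expression is positive and strictly increasing, and the second is smooth. The first integrand is log-concave in $(q,y)$ because $\{(q,y):\|y-x\|^2\le q\}$ is convex, so Prékopa's theorem applies.

Given $X_i$, the $m$ variables $-\log F_i(\|X_k-X_i\|^2)$, $k\ne i$, are independent unit exponentials. The gap between the two largest is $E_i$, and their range is $W_i$. Both laws follow from memorylessness. ∎

## 3 The shared-sample Gaussian law

Define
$$\kappa(u)=\frac12\left[\log(1+u)-\frac{u}{(1+u)^2}\right],\qquad K(s)=\sum_j\kappa(2s\lambda_j).$$
We have $\kappa(0)=0$, $\kappa(\infty)=\infty$, and
$$\kappa'(u)=\frac{u(3+u)}{2(1+u)^3}. \tag{1}$$
Hence exactly one $s_*>0$ satisfies $K(s_*)=\ell$. The target is
$$d_{\mathrm{eff}}=\sum_j\left[1-(1+2s_*\lambda_j)^{-2}\right].$$
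This is the target of Anonymous (2026), in whose notation $K=D\,\mathcal C_D$.

**Theorem 3.1 (Gaussian law under a stable-rank condition).** *Consider any sequence of pairs $(n,\Sigma)$ with*
$$n\to\infty,\qquad \log n=O\!\left(\frac{\operatorname{tr}\Sigma^2}{\|\Sigma\|^2}\right). \tag{2}$$
*Then $\widehat d_{\mathrm{2NN}}/d_{\mathrm{eff}}\to1$ in probability. For fixed $r$ and distinct indices $i_1,\dots,i_r$, the vector $(d_{\mathrm{eff}}L_{i_1},\dots,d_{\mathrm{eff}}L_{i_r})$ converges in law to $r$ independent unit exponentials. Moreover, for all fixed integers $p_1,\dots,p_r\ge0$,*
$$\mathbb E\prod_{k=1}^r(d_{\mathrm{eff}}L_{i_k})^{p_k}\longrightarrow\prod_{k=1}^rp_k!\,. \tag{3}$$

**Relation to the original statement.** Anonymous (2026) assume that $\|\Sigma\|$ is bounded, that $\operatorname{tr}\Sigma/D$ and $\operatorname{tr}\Sigma^2/D$ have positive limits, and that $\log n\to\infty$ with $\log n=O(D)$. The stable rank $\operatorname{tr}\Sigma^2/\|\Sigma\|^2$ is then of order $D$, so (2) holds. Their first, second, and cross moment limits $1,2,1$ are cases of (3). Theorem 3.1 thus contains their theorem in full.

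It also covers $\lambda_j=j^{-\alpha}$ with $0<\alpha<1/2$ and $\log n=O(D^{1-2\alpha})$. No rescaling of this spectrum satisfies the original assumptions.

**Route of the proof.** Proposition A.2 shows that $d_{\mathrm{eff}}L_i$ is close to the exact exponential $E_i$, and Lemma A.3 bounds its moments. Lemmas A.4 and A.5 show that the $E_i$ are asymptotically independent. A second-moment computation finishes the argument. Appendix A gives every step.

## 4 Related work

The Gaussian law, its target, and the comparison of $L_i$ with $E_i$ come from Anonymous (2026). We also keep two of their steps, and prove both below. One is the bound on common neighbors through the classical Gaussian affinity identity (see Abou-Moustafa & Ferrie, 2012). The other is the final averaging step. Table 1 shows what changes.

Table 1: The two proofs, step by step.

| Step | Anonymous (2026) | This paper |
|---|---|---|
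| One-anchor law | Uniform local limit theorem and localization of a random saddle (C.3, C.6, C.7) | Modes at two deterministic tilts |
| Moments | Slope envelopes for both tails, a second local limit estimate, and two exceptional events (C.3–C.6) | One chord inequality |
| Common neighbors | Affinity bound and comparison of random saddles (C.8) | Affinity bound at a deterministic tilt |
| Independence | Joint Poisson process limit (C.9) | Deletion of one point |

Lemma A.1 uses the mean–mode inequality of Johnson & Rogers (1951). We include its standard proof, which reflects Khinchin's representation of unimodal laws. Reading a logarithmic slope from the mode of a tilted law has a discrete precedent: Pitman (1997) bounds ratios of consecutive coefficients by combining tilting with the rule of Darroch (1964).

Boucheron & Thomas (2012) control spacings of order statistics through monotone hazard rates and Rényi's exponential representation. Lemma A.3 uses the same concavity, with a chord in place of a tangent. This reduces the problem to the contrast between farthest and nearest distances, a quantity studied by Beyer et al. (1999). The conditioning in Lemma A.5 is the usual Markov property of order statistics, applied to the whole cloud.

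For isotropic Gaussians with $D$ proportional to $\log n$, Chen (2026) finds the growth exponent of the expected number of shared-neighbor pairs. We need only that the fraction of such pairs vanishes.

## 5 Scope and limitations

The result concerns Gaussian samples, Euclidean distance, and the pooled first-to-second ratio. We do not revisit the spherical theorem, the calibration formulas, or the experiments of Anonymous (2026). Our argument does not yield their sharp lower-tail prefactor, which the theorem does not require. We do not claim that (2) is necessary.

## A Proof of the Gaussian law

Assume (2) and write $d=d_{\mathrm{eff}}$. The letters $c,C$ denote positive constants that do not vary along the sequence, and the $g_j$ are independent standard normals.

### A.1 Normalization

Multiplying the data by $\sqrt{s_*}$ leaves $L_i$, $E_i$, $W_i$, $d$, and condition (2) unchanged. We may therefore assume $s_*=1$, that is, $K(1)=\ell$.

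By (1), $\kappa'(u)/u$ decreases, so $\kappa(\theta u)\ge\theta^2\kappa(u)$ for $0\le\theta\le1$. Thus
$$\ell=\sum_j\kappa(2\lambda_j)\ge\kappa(2\|\Sigma\|)\,\frac{\operatorname{tr}\Sigma^2}{\|\Sigma\|^2},$$
and (2) forces $\|\Sigma\|$ to be bounded. For bounded $\lambda$ we have $\kappa(2\lambda)\asymp\lambda^2$ and $1-(1+2\lambda)^{-2}\asymp\lambda$. Since also $\operatorname{tr}\Sigma\ge\operatorname{tr}\Sigma^2/\|\Sigma\|$,
$$\|\Sigma\|\le C,\qquad \operatorname{tr}\Sigma^2\asymp\ell,\qquad d\asymp\operatorname{tr}\Sigma\ge c\ell . \tag{4}$$

### A.2 Tilted modes and the one-anchor law

**Lemma A.1 (Slope at a tilted mode).** *Let $S>0$ have a distribution function $F$ that is positive, smooth, and log-concave on $(0,\infty)$. Fix $s>0$ and let $M=\mathbb Ee^{-sS}$. Let $\mu$ and $v$ be the mean and variance of the tilted law $M^{-1}e^{-st}\,dF(t)$, and put*
$$I=-s\mu-\log M,\qquad \tau=\sqrt{1+s^2v}.$$
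*Then the equation $(\log F)'(q)=s$ has a smallest solution $q>0$, and*
$$s|q-\mu|\le3\tau,\qquad |\log F(q)+I|\le5\tau .$$

*Proof.* Let $T$ be the sum of a variable with the tilted law and an independent exponential of rate $s$. It has mean $\mu+1/s$, standard deviation $\tau/s$, and density
$$\rho(y)=\int_0^y se^{-s(y-t)}\,\frac{e^{-st}}{M}\,dF(t)=\frac{s\,e^{-sy}F(y)}{M}.$$
The integral shows that $\rho\le s$. The last expression shows that $\rho$ is smooth and log-concave, vanishes at $0$, and decays exponentially. Its maximizers are exactly the solutions of $(\log F)'=s$. Let $q$ be the smallest.

The measure $\nu(dy)=-(y-q)\rho'(y)\,dy$ is nonnegative, and integration by parts gives
$$\int(y-q)^k\,\nu(dy)=(k+1)\,\mathbb E(T-q)^k,\qquad k=0,1,2 .$$
By Cauchy–Schwarz, $4(\mathbb ET-q)^2\le3\,\mathbb E(T-q)^2$, that is, $(\mathbb ET-q)^2\le3\operatorname{Var}T$. Hence $s|q-\mu|\le1+\sqrt3\,\tau\le3\tau$.

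Chebyshev's inequality places mass at least $3/4$ on an interval of length $4\tau/s$, so $3/(16\tau)\le\rho(q)/s\le1$. The second bound now follows from
$$\log F(q)+I=s(q-\mu)+\log\{\rho(q)/s\}$$
and $\log(16\tau/3)\le2\tau$. ∎

We apply the lemma to $S=\|Y-x\|^2$. With $a_j=1+2s\lambda_j$, Gaussian integration gives
$$\log M_x(s)=-\sum_j\left[\frac12\log a_j+\frac{sx_j^2}{a_j}\right]. \tag{5}$$
Since $\mu_x=-(\log M_x)'$ and $v_x=-\mu_x'$,
$$\mu_x(s)=\sum_j\left[\frac{\lambda_j}{a_j}+\frac{x_j^2}{a_j^2}\right],\qquad v_x(s)=\sum_j\left[\frac{2\lambda_j^2}{a_j^2}+\frac{4\lambda_jx_j^2}{a_j^3}\right],$$
$$I_x(s)=\sum_j\left[\frac12\log a_j-\frac{s\lambda_j}{a_j}+\frac{2s^2\lambda_jx_j^2}{a_j^2}\right].$$
For a random anchor $X$, substitute $x_j^2=\lambda_jg_j^2$. Taking expectations gives
$$\mathbb EI_X(s)=K(s),\qquad 2\,\mathbb E\mu_X(1)=d,\qquad \mathbb Ev_X(s)\le6\operatorname{tr}\Sigma^2=O(\ell). \tag{6}$$

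Put $\varepsilon=\ell^{-1/4}$, and take $n$ large enough that $\varepsilon\le1/2$. For $s=1\pm\varepsilon$, the coefficient of $g_j^2$ in each of $\mu_X(s)$ and $I_X(s)$ lies in $[0,2\lambda_j]$. Both therefore have variance $O(\ell)$. The last bound in (6) gives $\tau=O_{\mathbb P}(\sqrt\ell)$ and $|\mathbb E\mu_X(s)-\mathbb E\mu_X(1)|=O(\varepsilon\ell)$.

Let $q_i(s)$ be the point that Lemma A.1 assigns to $F_i$; it depends only on $X_i$. For $s=1\pm\varepsilon$ we obtain
$$2q_i(s)=d+O_{\mathbb P}(\ell^{3/4}), \tag{7}$$
$$\log F_i(q_i(s))=-K(s)+O_{\mathbb P}(\sqrt\ell), \tag{8}$$
$$s\,q_i(s)+\log M_{X_i}(s)=-K(s)+O_{\mathbb P}(\sqrt\ell). \tag{9}$$
For (9), note that the left side is $s(q-\mu)-I$ in the notation of the lemma. Finally, (1) and (4) give $K'\asymp\ell$ on $[1/2,3/2]$, so
$$K(1+\varepsilon)-\ell\asymp\ell^{3/4},\qquad \ell-K(1-\varepsilon)\asymp\ell^{3/4}. \tag{10}$$

**Proposition A.2 (One anchor).** *With probability tending to one,*
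$$q_i(1+\varepsilon)<S_{i,1}<S_{i,2}\le q_i(1-\varepsilon). \tag{11}$$
*Moreover, $dL_i-E_i\to0$ in probability.*

*Proof.* Given $X_i$, the number of other points within squared distance $q$ is binomial with mean $mF_i(q)$. By (8) and (10), this mean tends in probability to $0$ at $q=q_i(1+\varepsilon)$ and to $\infty$ at $q=q_i(1-\varepsilon)$. This proves (11).

The mean value theorem for $t\mapsto\log F_i(e^t)$ gives
$$E_i/L_i=2\xi\,(\log F_i)'(\xi)\qquad\text{for some }\xi\in(S_{i,1},S_{i,2}).$$
On the event (11), concavity places $(\log F_i)'(\xi)$ in $[1-\varepsilon,1+\varepsilon]$. Therefore
$$2(1-\varepsilon)\,q_i(1+\varepsilon)\le E_i/L_i\le2(1+\varepsilon)\,q_i(1-\varepsilon).$$
By (7) and $d\ge c\ell$, both bounds are $d(1+o_{\mathbb P}(1))$. Since $E_i$ is a unit exponential, the claim follows. ∎

### A.3 Moments from a chord

Say that a sequence of variables $V$ has *bounded moments* if $\limsup\mathbb E|V|^p<\infty$ for every fixed $p\ge1$.

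**Lemma A.3 (Moments).** *The variables $dL_i$ have bounded moments.*

*Proof.* Drop the index $i$. Since $\log F$ is concave, its chord over $[S_1,S_2]$ is at least as steep as its chord over $[S_1,S_m]$:
$$\frac{E}{S_2-S_1}\ge\frac{W}{S_m-S_1}.$$
Together with $2L\le(S_2-S_1)/S_1$, this gives
$$2dL\le\frac{\ell E}{W}\cdot\frac{S_m-S_1}{\ell}\cdot\frac{d}{S_1}. \tag{12}$$
By Hölder's inequality, it suffices that each factor has bounded moments. For the last two we use union bounds over the $m$ unordered squared distances. Each of these has the law of $Q=2\sum_j\lambda_jg_j^2$.

*First factor.* Since $E\le W$, it is at most $2E+\ell\,\mathbf 1\{W\le\ell/2\}$. By Lemma 2.1, $E$ is a unit exponential and
$$\mathbb P(W\le\ell/2)=(1-m^{-1/2})^{m-1}\le e^{1-\sqrt m},$$
which decays faster than any power of $\ell$.

*Second factor.* By (4), we can fix $\theta>0$ with $\theta\|\Sigma\|\le1/8$. The bound $\mathbb Ee^{u(g_1^2-1)}\le e^{2u^2}$ for $|u|\le1/4$ gives $\mathbb Ee^{\pm\theta(Q-\mathbb EQ)}\le e^{8\theta^2\operatorname{tr}\Sigma^2}\le e^{C\ell}$. Hence
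$$\mathbb P(S_m-S_1>2t\ell)\le m\,\mathbb P(|Q-\mathbb EQ|>t\ell)\le2e^{(C+1-\theta t)\ell}.$$
This is an exponential tail in $t$, uniformly for $\ell\ge1$.

*Third factor.* Put $b=\operatorname{tr}\Sigma/(4\|\Sigma\|)\ge c\ell$ and $A=\mathbb E|g_1|^{-1/2}<\infty$. The arithmetic–geometric mean inequality with weights $\lambda_j/\operatorname{tr}\Sigma$, followed by Jensen's inequality, gives
$$\mathbb E\left(\frac{2\operatorname{tr}\Sigma}{Q}\right)^{b}\le\prod_j\mathbb E\left[\big(|g_j|^{-1/2}\big)^{\lambda_j/\|\Sigma\|}\right]\le A^{4b}.$$
Therefore $\{\mathbb E(2\operatorname{tr}\Sigma/S_1)^b\}^{1/b}\le m^{1/b}A^4\le e^{1/c}A^4$. This suffices because $b\to\infty$ and $d\asymp\operatorname{tr}\Sigma$. ∎

### A.4 Separation and independence of anchors

Let $N_i$ be the set of indices of the two nearest neighbors of $X_i$.

**Lemma A.4 (No common neighbor).** $\mathbb P(N_1\cap N_2\ne\emptyset)\to0$.

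*Proof.* We follow the affinity argument of Anonymous (2026). Take $s=1-\varepsilon$. The parallelogram law and (5) give
$$\mathbb Ee^{-s(\|Y-x\|^2+\|Y-z\|^2)/2}=e^{-s\|x-z\|^2/4}M_{(x+z)/2}(s)=\sqrt{M_x(s)M_z(s)}\;e^{-\Delta},$$
where $\Delta=\frac{s^2}{2}\sum_j\lambda_j(x_j-z_j)^2/a_j$. At $(x,z)=(X_1,X_2)$, the variable $\Delta$ has the law of $s^2\sum_j\lambda_j^2g_j^2/a_j$. By (4), its mean is at least $c\ell$ and its variance is $O(\ell)$.

Let $B_i$ be the closed ball about $X_i$ with squared radius $q_i(s)$, and let $\pi$ be the Gaussian mass of $B_1\cap B_2$. Markov's inequality, (9), and (10) give
$$\log\pi\le\frac12\sum_{i=1}^2\big\{s\,q_i(s)+\log M_{X_i}(s)\big\}-\Delta\le-(1+c)\ell+o_{\mathbb P}(\ell).$$
Thus $m\pi\to0$ in probability. The chance that any of $X_3,\dots,X_n$ lies in $B_1\cap B_2$ is at most $\mathbb E\min(1,m\pi)\to0$. When (11) holds for $i=1,2$, any common neighbor is such a point. ∎

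**Lemma A.5 (Independence by deletion).** *For fixed $r$, the vector $(E_1,\dots,E_r)$ converges in law to $r$ independent unit exponentials.*

*Proof.* We use induction on $r$; Lemma 2.1 gives the case $r=1$. Let $J$ be the index of the nearest neighbor of $X_1$. Let $\mathcal G$ be generated by $J$ and all the labeled points except $X_J$. Then $X_1$ and $S_{1,2}$ are $\mathcal G$-measurable. Given $\mathcal G$, the point $X_J$ has the law of $Y$ conditioned on $\|Y-X_1\|^2<S_{1,2}$. So $F_1(S_{1,1})/F_1(S_{1,2})$ is conditionally uniform, and $E_1$ is independent of $\mathcal G$.

For $2\le i\le r$, let $E_i'$ be $E_i$ recomputed after removing $X_J$, with $E_i'=0$ if $i=J$. These variables are $\mathcal G$-measurable, hence jointly independent of $E_1$. Removing $X_J$ changes $E_i$ only if $J=i$ or $J\in N_i$. By exchangeability and Lemma A.4,
$$\mathbb P(E_i'\ne E_i)\le\frac1m+\mathbb P(N_1\cap N_i\ne\emptyset)\to0 .$$
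The induction hypothesis and exchangeability now show that $(E_2',\dots,E_r')$ converges to independent unit exponentials. The same then holds for $(E_1,E_2',\dots,E_r')$, and hence for $(E_1,\dots,E_r)$. ∎

### A.5 Concentration of the pooled average

*Proof of Theorem 3.1.* Put $Z_i=dL_i$. By Proposition A.2 and Lemma A.5, $(Z_1,\dots,Z_r)$ converges in law to independent unit exponentials. By Lemma A.3 and Hölder's inequality, every monomial in these variables has bounded moments, so its expectation converges too. Exchangeability extends both conclusions to any distinct indices, which proves the joint limit and (3).

Exchangeability and (3) also give
$$\mathbb E\left(\frac1n\sum_{i=1}^nZ_i-1\right)^2=\frac1n\,\mathbb E(Z_1-1)^2+\frac{n-1}{n}\,\mathbb E\big[(Z_1-1)(Z_2-1)\big]\longrightarrow0 .$$
Therefore $\widehat d_{\mathrm{2NN}}/d=(n-1)/\sum_iZ_i\to1$ in probability. ∎
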